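# NEAREST NEIGHBOR INVERSE REGRESSION WITH MANY HEAVY-TAILED PREDICTORS

Claude

*Autonomous unpublished manuscript*

Nearest neighbor inverse regression, due to Hsing, estimates the effective dimension reduction space at rate $n^{-1/2}$. His theorem requires a fixed number $p$ of predictors, more than four moments and a continuity condition. This paper allows $p=o(n)$. The linearity and coverage conditions are kept, and no smoothness is needed when the joint law of the indices and the response is fixed. With $k=o(n)$ neighbors and bounded fourth moments of standardized linear combinations, the estimate then has the optimal rate $(p/n)^{1/2}$, provided that the expected number of observations with squared Mahalanobis length of order $n$ is $o(k)$. The proviso is sharp: in a linear model with multivariate $t$ predictors on $q>4$ degrees of freedom, Hsing's estimate is consistent if and only if $p=o(n^{1-2/q})$. A convex refitting step attains the optimal rate for every $p=o(n)$ when the squared standardized linear combinations are only uniformly integrable. For a fixed distribution this means finite variance.

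*Key words and phrases.* Dimension reduction, heavy tails, high dimension, nearest neighbors, sliced inverse regression.

## 1. Introduction.

A regression with many predictors is manageable if the response depends on only a few linear combinations of them. Sliced inverse regression, or SIR, introduced by Li (1991), finds these combinations by grouping observations with similar responses. When the number of predictors is fixed, very small groups suffice; see Hsing and Carroll (1992) and Zhu and Ng (1995). Hsing (1999) replaced the groups by nearest neighbor pairs and obtained the root-$n$ rate for a response of any finite dimension. We extend his theorem to a growing number of predictors with few moments.

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R^d$. Suppose that $X$ has mean $\mu$ and nonsingular covariance matrix $\Sigma$, and put $\tilde X=\Sigma^{-1/2}(X-\mu)$. Let $\beta$ be a $p\times K$ matrix with $\beta'\Sigma\beta=I$, where $1\le K<p$ and $K$ is known. Define
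$$Z=\beta'(X-\mu),\qquad \nu(y)=E(Z\mid Y=y),\qquad \Lambda=\operatorname{var}(\nu(Y)).$$
The standard assumptions are as follows.

(SIRa) $Y$ and $X$ are conditionally independent given $Z$.

(SIRb) $E(X\mid Z)$ is an affine function of $Z$.

(SIRc) $\Lambda$ is nonsingular.

The target is the effective dimension reduction (e.d.r.) space $\mathscr E=\mathscr C(\beta)$, where $\mathscr C$ denotes column space. We assume that $|Y_1-Y_2|\ne|Y_1-Y_3|$ almost surely. This can always be arranged by appending an independent uniform coordinate to $Y$.

The estimate is computed in three steps.

1. Let $N_i$ consist of the $k$ indices $j\ne i$ for which $Y_j$ is closest to $Y_i$. Put $a_{ij}=k^{-1}1\{j\in N_i\}$ and $A_{ij}=(a_{ij}+a_{ji})/2$.

2. With $\bar X$ the sample mean, form
$$\hat\Sigma=\frac1n\sum_i(X_i-\bar X)(X_i-\bar X)',\qquad \hat\Gamma=\frac1n\sum_{i,j}A_{ij}(X_i-\bar X)(X_j-\bar X)'.$$

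3. Let the columns of $\hat B$ solve $\hat\Gamma b=\theta\hat\Sigma b$ for the $K$ largest eigenvalues $\theta$, normalized by $\hat B'\hat\Sigma\hat B=I$. Set $\hat{\mathscr E}=\mathscr C(\hat B)$.

For $k=1$ this is Hsing's estimate, standardized by the sample covariance matrix. By the cone argument of Stone (1977), there is a constant $c\ge1$, depending only on $d$, such that
$$\#N_i=k,\qquad i\notin N_i,\qquad \#\{i:j\in N_i\}\le ck\quad\text{for every }j. \tag{1}$$

Li's procedure has the same form. Suppose that $d=1$ and that $k+1$ divides $n$. Cut the ordered responses into slices of size $k+1$, and let $N_i$ be the rest of the slice containing $i$. Then (1) holds with $c=1$. The covariance matrix of the slice means is $(\hat\Sigma+k\hat\Gamma)/(k+1)$, so step 3 gives the SIR estimate. Our results on $\hat{\mathscr E}$ apply to both choices of $N_i$.

Theorem 1 of Hsing (1999) gives the rate $n^{-1/2}$ for a fixed distribution satisfying (SIRa)–(SIRc), $E|X|^{4+\varepsilon}<\infty$ and a mean square continuity condition on $\nu$. For SIR with growing $p$, Zhu, Miao and Peng (2006) studied consistency when $p=o(n^{1/2})$. Lin, Zhao and Liu (2018) reached $p=o(n)$ for sub-Gaussian predictors. Their bound requires the number of slices to be $o((n/p)^{1/2})$, which excludes small slices. Lin, Li, Huang and Liu (2021) and Huang, Tian and Lin (2023) found the minimax rate for Gaussian predictors; for fixed $K$ and fixed signal strength it is $(p/n)^{1/2}$. Liu, Zhang and Li (2026) obtained this rate for slicing-free estimates with a vector response, again for sub-Gaussian predictors.

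Methods designed for heavy tails, such as those of Luo, Wang and Tsai (2009) and Chen, Zhang and Zhou (2022), rely on elliptical symmetry. With a bounded number of slices, SIR is closely tied to least squares regression of the slice indicators, for which fourth moments suffice [Oliveira (2016)]. That connection does not cover nearest neighbors or small slices.

This paper shows that the obstacle in high dimensions is a group of very long predictor vectors whose responses are neighbors. Such a group creates a spurious leading eigenvector. If the expected number of long vectors is $o(k)$, fourth moments give the optimal rate. For multivariate $t$ predictors we locate the transition: below it the estimate has the optimal rate, and above it the estimate is asymptotically orthogonal to $\mathscr E$. We then lower the moment requirement from four to two by refitting. Unlike the minimax studies above, we treat only fixed $K$ and a signal bounded away from zero. The results are stated in Section 2 and proved in Sections 3–6.

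Several tools come from elsewhere. The observation that nearest neighbor bias does not move the e.d.r. space is Hsing's, and the removal of continuity assumptions follows Stone (1977). We bound sample covariance matrices from below by truncation, as in Koltchinskii and Mendelson (2015), and from above by a theorem of Tikhomirov (2018). Sums over a graph are split by coloring, as in Janson (2004). The refitting step combines the convexity argument of Li and Duan (1989) and Li, Artemiou and Li (2011) with the analysis of Lipschitz losses in Chinot, Lecué and Lerasle (2020). The main new estimate, Proposition 8, bounds $\hat\Gamma$ relative to $\hat\Sigma$ without requiring $\hat\Sigma$ to be consistent.

## 2. Main results.

The law of $(X,Y)$ and the integers $p$ and $k$ may depend on $n$, while $K$ and $d$ are fixed. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Estimates are defined arbitrarily whenever their construction fails; under our assumptions this has probability tending to zero.

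For subspaces of equal dimension, Hsing's distance $\Delta(\mathscr S_1,\mathscr S_2)$ is twice the sine of their largest principal angle. We use its affine invariant version
$$\Delta_\Sigma(\mathscr S_1,\mathscr S_2)=\Delta(\Sigma^{1/2}\mathscr S_1,\Sigma^{1/2}\mathscr S_2).$$
Since $\Delta\le(\|\Sigma\|\,\|\Sigma^{-1}\|)^{1/2}\Delta_\Sigma$, our rates also hold for $\Delta$ when $\Sigma$ has bounded condition number.

For a sequence of distributions, the role of (SIRc) is played by
$$\liminf_n\lambda_{\min}(\Lambda)>0,\qquad \omega_n:=E\Big[\frac1n\sum_{i,j}a_{ij}|\nu(Y_i)-\nu(Y_j)|^2\Big]\to0. \tag{2}$$
Say that the *reduced model is fixed* if the law of $(Z,Y)$ does not depend on $n$. The conditional law of the other $p-K$ coordinates may still vary. If the reduced model is fixed and $k/n\to0$, then $\omega_n\to0$ by Lemma 5 below, however irregular $\nu$ is. In that case (2) is just (SIRc).

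**THEOREM 1.** *Assume (SIRa), (SIRb), (2) and $p/n\to0$. Suppose that*
$$\sup_n\sup_{|v|=1}E(v'\tilde X)^4<\infty \tag{3}$$
*and*
$$nP(|\tilde X|^2>tn)=o(k)\quad\text{for every }t>0. \tag{4}$$
*Then $\Delta_\Sigma(\hat{\mathscr E},\mathscr E)=O_P((p/n)^{1/2})$.*

For a fixed distribution and $k=1$, (3) and (4) follow from $E|X|^4<\infty$. Thus Hsing's continuity condition and extra moment are unnecessary. His conclusion for the standardized space $\Sigma^{1/2}\mathscr E$ also follows, because $\hat\Sigma$ is then root-$n$ consistent.

Now let $p$ grow with $p=o(n)$. Condition (4) holds with $k=1$ if $\tilde X$ is uniformly sub-Gaussian. By Chebyshev's inequality, it also holds with $k=1$ if $\tilde X$ has independent coordinates with bounded fourth moments. More generally, suppose that
$$P(|\tilde X|>sp^{1/2})\le Cs^{-q},\qquad s>0, \tag{5}$$
as is the case when the $q$th moments of $v'\tilde X$, $|v|=1$, are bounded for some $q\ge4$. Then (4) follows from
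$$\vartheta_n:=\frac nk\Big(\frac pn\Big)^{q/2}\to0.$$
For one neighbor this reads $p=o(n^{1-2/q})$. Under (3) alone it suffices that $p^2/n=o(k)$, so the choice $k=p$ satisfies (4) for every $p=o(n)$.

The next result shows that $\vartheta_n$ gives the true threshold, even in a linear model.

**THEOREM 2.** *Fix $q>4$. Let $X$ have the spherical multivariate $t$ distribution on $q$ degrees of freedom, scaled so that $\Sigma=I$. Let $Y$ be its first coordinate plus an independent standard normal error. Assume that $p\ge2$, $p/n\to0$ and $k/n\to0$. Let $\alpha_n\in[0,\pi/2]$ be the angle between the lines $\hat{\mathscr E}$ and $\mathscr E$.*

(a) *If $\vartheta_n\to0$, then $\sin\alpha_n=O_P((p/n)^{1/2})$.*

(b) *If $\vartheta_n\to\infty$, then $\cos\alpha_n=O_P((p/n)^{1/2})$.*

(c) *If $k$ is constant, then $\alpha_n\to0$ in probability if and only if $p=o(n^{1-2/q})$.*

The case where $k\to\infty$ and $\vartheta_n$ has a finite positive limit is not settled here.

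To dispense with fourth moments, we use the nearest neighbor estimate to construct a bounded transformation of the response. For $u\in\mathbb R^K$ put
$$\rho(u)=(1+|u|^2)^{1/2},\qquad \tau(u)=\nabla\rho(u)=u/\rho(u).$$
Let $m=\lfloor n/2\rfloor$ and $k=\lceil(np)^{1/2}\rceil$. Compute $\hat B$ and $\bar X$ from the first $m$ observations, using $k$ nearest neighbors. Let $\hat\nu(y)$ be the average of $\hat B'(X_j-\bar X)$ over the $k$ indices $j\le m$ for which $Y_j$ is closest to $y$. Set $T(y)=\tau(\hat\nu(y))$, and let $\bar T$ be the average of $T(Y_i)$ over $i>m$. Finally, minimize the convex function
$$\frac1{n-m}\sum_{i>m}\Big\{\rho(a+B'X_i)-\frac14(T(Y_i)-\bar T)'(a+B'X_i)\Big\} \tag{6}$$
over $a\in\mathbb R^K$ and $B\in\mathbb R^{p\times K}$. Let $\check{\mathscr E}$ be the column space of the minimizing $B$.

**THEOREM 3.** *Assume (SIRa)–(SIRc), that the reduced model is fixed and that $p/n\to0$. Suppose that*
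$$\eta(M):=\sup_n\sup_{|v|=1}E\big[(v'\tilde X)^2\,1\{|v'\tilde X|>M\}\big]\to0\quad\text{as }M\to\infty. \tag{7}$$
*Then $\Delta_\Sigma(\check{\mathscr E},\mathscr E)=O_P((p/n)^{1/2})$. In particular, for a fixed distribution the rate $n^{-1/2}$ requires only (SIRa)–(SIRc) and a finite nonsingular covariance matrix.*

Condition (7) cannot simply be omitted. Take $K=1$, and let $W$ be independent of $(Z,Y)$, equal to $\pm n$ with probability $1/(2n^2)$ each and to zero otherwise. The predictors $(Z,W)$ and $(Z-W,W)$ produce the same sample with probability at least $1-1/n$. Their e.d.r. spaces are spanned by $(1,0)$ and $(1,1)$, so no estimate is consistent for both.

Theorem 1 is proved in Sections 3 and 4, Theorem 2 in Section 5 and Theorem 3 in Section 6.

## 3. The rate of convergence.

The estimates are affine equivariant and $\Delta_\Sigma$ is invariant. We may therefore assume that $X=(Z',W')'$ has mean zero and identity covariance matrix, and that $\mathscr E=\mathbb R^K\times\{0\}$. Conditions (SIRa) and (SIRb), which are in force from now on, give
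$$E(W\mid Z,Y)=0. \tag{8}$$
Let $\mathscr G$ be the $\sigma$-field generated by all the $(Z_i,Y_i)$. Given $\mathscr G$, the $W_i$ are independent and centered.

Write $\mathbf X=(\mathbf Z,\mathbf W)$ for the $n\times p$ data matrix and $J=I-\mathbf 1\mathbf 1'/n$ for the centering matrix. Then $\hat\Sigma=\mathbf X'J\mathbf X/n$ and $\hat\Gamma=\mathbf X'JAJ\mathbf X/n$. By (1) and the symmetry of $A$,
$$A_{ii}=0,\qquad 0\le A_{ij}\le1/k,\qquad \sum_jA_{ij}\le c,\qquad \|A\|\le c. \tag{9}$$
In particular, every eigenvalue in step 3 satisfies $|\theta|\le c$.

Block subscripts 1 and 2 refer to $Z$ and $W$. If a $p\times K$ matrix $B$ has an invertible upper block $B_1$ and lower block $B_2$, then
$$\Delta(\mathscr C(B),\mathscr E)\le2\|B_2B_1^{-1}\|. \tag{10}$$
Define
$$\delta_n=\|\hat\Sigma_{22}^{-1/2}\hat\Sigma_{21}\|+\|\hat\Sigma_{22}^{-1/2}\hat\Gamma_{21}\|,\qquad \epsilon_n=\|\hat\Sigma_{22}^{-1/2}\hat\Gamma_{22}\hat\Sigma_{22}^{-1/2}\|.$$
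Let $\phi_M(t)=\max(-M,\min(t,M))$. The letter $C$ denotes constants that do not depend on $n$ or $M$. Note that (3) implies (7).

**LEMMA 4.** *Let $(h_e,\xi_{e1},\dots,\xi_{es})$ be finitely many independent random elements, where $\xi_{el}\in\mathbb R^D$ and $h_e:\mathbb R^s\to\mathbb R$ is $L$-Lipschitz with $h_e(0)=0$. Put $F(v)=\sum_eh_e(v'\xi_{e1},\dots,v'\xi_{es})$. Then*
$$E\sup_{|v|\le r}|F(v)-EF(v)|\le6Lr\Big(\sum_{e,l}E|\xi_{el}|^2\Big)^{1/2}.$$

PROOF. Let $\sigma_e,\sigma_{el}$ be independent random signs. The vector contraction inequality of Maurer (2016), applied conditionally on the data, states that
$$E\sup_{|v|\le r}\sum_e\sigma_eh_e(v'\xi_{e1},\dots,v'\xi_{es})\le\sqrt2L\,E\sup_{|v|\le r}\sum_{e,l}\sigma_{el}v'\xi_{el}.$$
The right side is at most $\sqrt2Lr(\sum E|\xi_{el}|^2)^{1/2}$. Symmetrization costs a factor 2. The absolute value costs another factor 2, since the process vanishes at $v=0$. □

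**LEMMA 5.** *If the reduced model is fixed and $k/n\to0$, then $\omega_n\to0$.*

PROOF. Define $\omega_n(g)$ by replacing $\nu$ with $g$. Its square root is a seminorm, and (1) gives $\omega_n(g)\le2(1+c)E|g(Y)|^2$. By density it is enough to treat a bounded Lipschitz $g$.

Choose a cube containing $Y$ with probability at least $1-\varepsilon$, and divide it into $s$ cells of diameter at most $\varepsilon$. For nearest neighbors, a response in a cell with more than $k$ responses has all its neighbors within distance $\varepsilon$. For slices, the same is true of all but the $k$ smallest and $k$ largest responses of a cell. Thus at most $2sk$ responses in the cube have a neighbor farther away than $\varepsilon$. It follows that $\limsup\omega_n(g)\le C_g(\varepsilon^2+\varepsilon)$. Let $\varepsilon\to0$. □

**LEMMA 6.** *Assume (2), (7) and $p/n\to0$. Then:*

(i) $P(\hat\Sigma\ge I/2)\to1$;

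(ii) $\hat\Sigma_{11}=I+o_P(1)$ *and* $\hat\Gamma_{11}=\Lambda+o_P(1)$;

(iii) $\delta_n=o_P(1)$;

(iv) *under (3), both $|\hat\Sigma_{21}|+|\hat\Gamma_{21}|$ and $\delta_n$ are $O_P((p/n)^{1/2})$.*

PROOF. (i) The function $\phi_M^2$ is $2M$-Lipschitz, and $E\phi_M(v'X)^2\ge1-\eta(M)$ for $|v|=1$. By Lemma 4, for fixed $M$,
$$\inf_{|v|=1}\frac1n\sum_i\phi_M(v'X_i)^2\ge1-\eta(M)-o_P(1). \tag{11}$$
Since $E|\bar X|^2=p/n$, the assertion follows on taking $M$ large.

(ii) By (7), $|Z|^2$ is uniformly integrable over $n$, and hence so is $|\nu(Y)|^2$. The weak law of large numbers gives the first assertion, and also $n^{-1}\sum\nu_i\nu_i'=\Lambda+o_P(1)$, where $\nu_i=\nu(Y_i)$.

Put $Q(u,w)=n^{-1}\sum a_{ij}u_iw_j'$. By (1) and the Cauchy–Schwarz inequality,
$$|Q(u,w)|^2\le c\Big(\frac1n\sum|u_i|^2\Big)\Big(\frac1n\sum|w_i|^2\Big). \tag{12}$$
Let $Z_i^M=Z_i1\{|Z_i|\le M\}$ and $\nu_i^M=E(Z_i^M\mid Y_i)$. Given the responses, $Q(Z^M,Z^M)$ has mean $Q(\nu^M,\nu^M)$. Changing one $Z_i$ changes it by at most $2(1+c)M^2/n$, so its entries have conditional variance $O(1/n)$ by the Efron–Stein inequality.

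By (12), removing the truncation from these two forms causes an $L^1$ error that tends to zero with $M^{-1}$, uniformly in $n$. Hence $Q(Z,Z)=Q(\nu,\nu)+o_P(1)$. Furthermore,
$$E\Big|Q(\nu,\nu)-\frac1n\sum\nu_i\nu_i'\Big|\le(K\omega_n)^{1/2}\to0.$$
Centering at $\bar Z$ contributes $o_P(1)$ by (12). Taking symmetric parts proves (ii).

(iii) The two cross blocks equal $\mathbf W'U\mathbf Z/n$ with $U=J$ or $U=JAJ$. In each case $U$ is symmetric and $\mathscr G$-measurable, with $\|U\|\le c$ and absolute row sums at most $4c$. For a $\mathscr G$-measurable matrix $\mathbf g$ with rows $g_i'$, (8) gives
$$E|\mathbf W'\mathbf g/n|^2=n^{-2}\sum_iE|W_i|^2|g_i|^2. \tag{13}$$
For $\mathbf g=U\mathbf Z^M$ this is at most $16c^2M^2p/n$. Also $U=JU$ and $\|\hat\Sigma_{22}^{-1/2}\mathbf W'J\|=n^{1/2}$, so
$$\|\hat\Sigma_{22}^{-1/2}\mathbf W'U(\mathbf Z-\mathbf Z^M)/n\|\le cn^{-1/2}|\mathbf Z-\mathbf Z^M|.$$
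The mean square of the right side tends to zero as $M\to\infty$, uniformly in $n$. Together with (i), this proves (iii).

(iv) Take $\mathbf g=U\mathbf Z$. Hölder's inequality gives $\sum|g_i|^4\le(4c)^4\sum|Z_i|^4$. By (3), $E|Z|^4\le C$ and $E|W|^4\le Cp^2$. The Cauchy–Schwarz inequality now bounds (13) by $Cp/n$. The assertion about $\delta_n$ follows from (i). □

**LEMMA 7.** *Assume (2), (7), $p/n\to0$ and $\epsilon_n=o_P(1)$. Then $\hat B_1'\hat B_1=I+o_P(1)$, and $|\hat B_2|\le C\delta_n$ with probability tending to one.*

PROOF. Let $\lambda=\liminf\lambda_{\min}(\Lambda)$. The following statements hold with probability tending to one. By Lemma 6(ii) and the Courant–Fischer theorem applied to $\mathscr E$, the $K$ leading eigenvalues lie in $[\lambda/2,c]$. Let $b$ be a column of $\hat B$ with eigenvalue $\theta$. Lemma 6(i) gives $|b|^2\le2$. The lower block of the eigenvalue equation reads
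$$\big(\theta I-\hat\Sigma_{22}^{-1/2}\hat\Gamma_{22}\hat\Sigma_{22}^{-1/2}\big)\hat\Sigma_{22}^{1/2}b_2=\hat\Sigma_{22}^{-1/2}(\hat\Gamma_{21}-\theta\hat\Sigma_{21})b_1.$$
Since $\epsilon_n\le\lambda/4$, we obtain $|\hat\Sigma_{22}^{1/2}b_2|\le C\delta_n$, and hence $|b_2|\le C\delta_n$. Expanding $\hat B'\hat\Sigma\hat B=I$ now gives $\hat B_1'\hat\Sigma_{11}\hat B_1=I+O(\delta_n^2)$. Apply Lemma 6(ii) and (iii). □

The remaining ingredient is proved in the next section.

**PROPOSITION 8.** *If (3) and (4) hold and $p/n\to0$, then $\epsilon_n=o_P(1)$.*

PROOF OF THEOREM 1. Proposition 8, Lemma 7 and (10) give $\Delta(\hat{\mathscr E},\mathscr E)\le C\delta_n$ with probability tending to one. Lemma 6(iv) completes the proof. □

## 4. Control of the noise directions.

This section proves Proposition 8. By (4), there is a sequence $t_n\to0$ for which the set
$$H=\{i:|X_i|^2>t_nn\}$$
satisfies $E\#H=o(k)$. We first treat the observations outside $H$, then a truncated quadratic form, and finally combine the two bounds.

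We use the following case of Theorem 1 of Tikhomirov (2018). Let $V\in\mathbb R^D$ be centered, with identity covariance matrix and $\sup_{|v|=1}E(v'V)^4\le\kappa$. For $n\ge2D$ independent copies, with probability at least $1-1/D$,
$$\Big\|\frac1n\sum_iV_iV_i'-I\Big\|\le C_\kappa\Big\{\frac1n\max_i|V_i|^2+\Big(\frac Dn\Big)^{1/2}\log^4\frac nD\Big\}. \tag{14}$$

**LEMMA 9.** *Under the conditions of Proposition 8, $\|n^{-1}\sum_{i\notin H}X_iX_i'\|\le1+o_P(1)$.*

PROOF. Let $X^\circ=\sigma X1\{|X|^2\le t_nn\}$, where $\sigma$ is an independent random sign. This vector is centered. Since $P(|X|^2>t_nn)\to0$, (3) shows that its covariance matrix $\Sigma^\circ$ satisfies $I/2\le\Sigma^\circ\le I$ for large $n$.

Form $V$ by appending $\lceil n^{1/2}\rceil$ independent random signs to $(\Sigma^\circ)^{-1/2}X^\circ$. Then $V$ meets the hypotheses of (14) with a fixed $\kappa$. Moreover $D\to\infty$, $D/n\to0$ and $|V|^2\le2t_nn+\lceil n^{1/2}\rceil=o(n)$. Restricting (14) to the first $p$ coordinates gives $n^{-1}\sum_{i\notin H}X_iX_i'\le(1+o_P(1))\Sigma^\circ$. □

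For a unit vector $v\in\mathbb R^{p-K}$, let $f=f(v)\in\mathbb R^n$ have entries $f_i=\phi_M(v'W_i)$. Put $F_n=n^{-1}\sup_{|v|=1}|f'Af|$.

**LEMMA 10.** $EF_n\le c\,\eta(M)+CM(p/n)^{1/2}$.

PROOF. Let $g_i=E(f_i\mid\mathscr G)$. We have $|g_i|\le M$, and (8) gives $|g_i|\le E[(|v'W_i|-M)_+\mid\mathscr G]$. Multiply these bounds and use Jensen's inequality and Lemma 4 to obtain
$$E\sup_v\frac{|g|^2}n\le M\,E\sup_v\frac1n\sum_i(|v'W_i|-M)_+\le\eta(M)+6M(p/n)^{1/2}. \tag{15}$$
Since $A_{ii}=0$, the conditional mean of $f'Af$ is $g'Ag$, and $|g'Ag|\le c|g|^2$.

Consider the graph whose edges are the pairs $\{i,j\}$ with $A_{ij}>0$. Its degrees are at most $2ck$ by (1). Greedy edge coloring therefore divides its edges into at most $4ck$ matchings, chosen as a function of the responses. Within one matching $\mathscr M$, the pairs $(W_i,W_j)$ are independent given $\mathscr G$. The function $(s,t)\mapsto A_{ij}\phi_M(s)\phi_M(t)$ is $\sqrt2M/k$-Lipschitz. Lemma 4, applied conditionally, yields
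$$E\Big[\sup_v\Big|\sum_{\{i,j\}\in\mathscr M}A_{ij}(f_if_j-g_ig_j)\Big|\;\Big|\;\mathscr G\Big]\le\frac{CM}k\Big(\sum_{i=1}^nE(|W_i|^2\mid\mathscr G)\Big)^{1/2}.$$
Summing over the matchings and taking expectations gives
$$E\sup_v|f'Af-g'Ag|\le CM(np)^{1/2}.$$
Combine this with (15). □

PROOF OF PROPOSITION 8. For $|v|=1$ put $u=\mathbf Wv$ and $\tilde u=Ju=u-\bar u\mathbf 1$. Then
$$\epsilon_n=\sup_{|v|=1}\frac{|\tilde u'A\tilde u|}{|\tilde u|^2}.$$
Fix $M$. All $o_P$ terms below are uniform in $v$. We have $|\bar u|\le|\bar W|=o_P(1)$. The proof of Lemma 6(i) did not use (2), so with probability tending to one,
$$n\le2|\tilde u|^2\quad\text{and}\quad|u|^2\le2|\tilde u|^2\qquad\text{for all }v. \tag{16}$$

Decompose $\tilde u=f+h+r$, where
$$h_i=(u_i-f_i)1\{i\in H\},\qquad r_i=(u_i-f_i)1\{i\notin H\}-\bar u.$$
Since $(u_i-f_i)^2\le u_i^2-f_i^2$, Lemma 9 and (11) give
$$\sum_{i\notin H}(u_i-f_i)^2\le\sum_{i\notin H}u_i^2-\sum_{i=1}^nf_i^2+M^2\#H\le n\{\eta(M)+o_P(1)\}.$$
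Thus $|r|\le n^{1/2}\{\eta(M)^{1/2}+o_P(1)\}$.

The vector $h$ may be much longer than $n^{1/2}$, but it is supported on $H$ and $|h|\le|u|$. By (9),
$$|f'Ah|\le cM(\#H)^{1/2}|u|,\qquad |h'Ah|\le\frac{\#H}k|u|^2.$$
Both are $o_P(1)|\tilde u|^2$, by (16) and $\#H=o_P(k)$. Now
$$\tilde u'A\tilde u=f'Af+2f'Ah+h'Ah+2r'A\tilde u-r'Ar.$$
Using $\|A\|\le c$, (16) and $\eta(M)\le1$, we conclude that
$$\epsilon_n\le2F_n+C\eta(M)^{1/2}+o_P(1).$$
Apply Lemma 10 and Markov's inequality, letting first $n\to\infty$ and then $M\to\infty$. □

## 5. The threshold for multivariate t predictors.

Here we prove Theorem 2. Write $Z=RG_0$, $W=RG$ and $Y=Z+e$. The variables $R,G_0,G,e$ are independent, the last three are standard normal, $G$ has dimension $p-1$, and $(q-2)/R^2$ is $\chi_q^2$. Thus $ER^2=1$ and $ER^{-2}<\infty$. Also $P(R>t)\le Ct^{-q}$ for $t>0$, and $P(R>t)\ge t^{-q}/C$ for $t\ge1$.

Conditions (SIRa), (SIRb) and (3) hold, and the reduced model is fixed. The number $\lambda=\operatorname{var}E(Z\mid Y)$ is positive because $Z$ and $Y$ are correlated. It is less than one because $(Z,Y)$ has a joint density. Conditioning on $(G_0,G)$ verifies (5), so part (a) follows from Theorem 1 and Lemma 5.

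For the other parts we construct a direction orthogonal to $\mathscr E$ whose Rayleigh quotient is close to one. Fix a large $L$; the constants $C$ below do not depend on it. Put
$$t=L(n/p)^{1/2},\qquad S=\{i:Y_i>t\},\qquad s=\#S.$$
We have $P(Y>t)\ge P(R>t,\,G_0>1,\,e>0)\ge t^{-q}/C$, while $P(Y>t)\to0$. Hence $s$ is binomial, with
$$Es\ge k\vartheta_nL^{-q}/C,\qquad s/n=o_P(1). \tag{17}$$
The event $Y>t$ implies $R|G_0|>t/2$ or $e>t/2$. Therefore
$$E[R^{-2}1\{Y>t\}]\le4t^{-2}E[G_0^2\,1\{R|G_0|>t/2\}]+ER^{-2}\,P(e>t/2)\le Ct^{-q-2},$$
and so
$$E(R^{-2}\mid Y>t)\le Ct^{-2}. \tag{18}$$

Define
$$v=\frac1{p-1}\sum_{i\in S}\frac{G_i}{R_i},\qquad u=\mathbf Wv,\qquad\text{so that}\quad u_j=\frac{R_j}{p-1}\sum_{i\in S}\frac{G_j'G_i}{R_i}.$$
The $G_i$ are independent of all the $(R_j,Y_j)$. Given the latter, $u$ has mean $\mathbf 1_S$, the indicator vector of $S$. For fixed $j$ the variables $G_j'G_i$ are uncorrelated, with variance $p-1$ if $i\ne j$ and $2(p-1)$ if $i=j$. Consequently,
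$$E\big[|u-\mathbf 1_S|^2\bigm|(R_j,Y_j)_{j\le n}\big]\le\frac2{p-1}\sum_jR_j^2\sum_{i\in S}R_i^{-2}.$$
The event $\Omega_n=\{\sum R_j^2\le2n\}$ has probability tending to one. By (18),
$$E\big[|u-\mathbf 1_S|^2\,1_{\Omega_n}\bigm|S\big]\le\frac{Cns}{pt^2}=\frac{Cs}{L^2}.$$
Conditional Markov's inequality now gives
$$P\big(s\ge Lk,\ |u-\mathbf 1_S|^2\le s/L\big)\ge(1-C/L)P(s\ge Lk)-o(1). \tag{19}$$

On the line, the rank of a response differs from the ranks of its neighbors by at most $k$. Since $S$ indexes the $s$ largest responses, all but $k$ of its members have $N_i\subset S$. Hence $\mathbf 1_S'A\mathbf 1_S\ge s-k$. On the event in (19), we also have
$$|Ju-\mathbf 1_S|\le\{L^{-1/2}+(s/n)^{1/2}\}s^{1/2}.$$
As $\|A\|\le c$, the largest eigenvalue $\theta$ satisfies, on that event,
$$\theta\ge\frac{(Ju)'A(Ju)}{|Ju|^2}\ge1-CL^{-1/2}-o_P(1).$$
Thus, for every sufficiently large fixed $L$,
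$$P\big(\theta\ge(1+\lambda)/2\big)\ge(1-C/L)P(s\ge Lk)-o(1). \tag{20}$$

The first row of the equation for the leading eigenvector $b$ is
$$(\theta\hat\Sigma_{11}-\hat\Gamma_{11})b_1=(\hat\Gamma_{12}-\theta\hat\Sigma_{12})b_2.$$
Lemma 6 does not require (4), so it applies here. On the event in (20), the coefficient on the left is at least $(1-\lambda)/2-o_P(1)$. The right side is $O_P((p/n)^{1/2})|b_2|$. On that event, therefore,
$$\cos\alpha_n=|b_1|/|b|=O_P((p/n)^{1/2}).$$

If $\vartheta_n\to\infty$, then $P(s\ge Lk)\to1$ by (17). Letting $L\to\infty$ in (20) proves (b).

Finally, suppose that $k$ is constant and that $p$ is not $o(n^{1-2/q})$. Fix one large $L$. Along a subsequence, $Es$ is bounded away from zero by (17). Comparison with a Poisson limit shows that $P(s\ge Lk)$ is eventually bounded away from zero along this subsequence. By (20), $\alpha_n$ cannot tend to zero in probability. Together with (a), this proves (c). □

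## 6. Refitting under second moments.

We first analyze the criterion (6) for a nonrandom transformation, and then show that the estimated transformation is suitable.

**LEMMA 11.** *Assume (7) and $p/n\to0$, and fix $s>0$. Let $T$ be a nonrandom function with $|T|\le1$ such that all singular values of $E[ZT(Y)']$ are at least $s$. Then the minimizer of (6) gives $\Delta(\check{\mathscr E},\mathscr E)=O_P((p/n)^{1/2})$, uniformly over such $T$.*

PROOF. Put $\xi=(1,X')'$ and $\Theta=(a,B')'$. Denote (6) by $\ell_n(\Theta)$, and let
$$\ell(\Theta)=E\big[\rho(\Theta'\xi)-\tfrac14(T-ET)'\Theta'\xi\big].$$
For nonzero matrices $D$, the variables $|D'\xi|^2/|D|^2$ have mean one. They are convex combinations of variables $(v'\xi)^2$ with $|v|=1$, so by (7) they are uniformly integrable over $D$ and $n$. In particular, $E|D'\xi|\ge|D|/C$.

It follows that $\ell(\Theta)\ge\frac12E|\Theta'\xi|\ge|\Theta|/C$, whereas $\ell(0)=1$. Since $\ell$ is strictly convex, it has a unique minimizer $\Theta_*=(a_*,B_*')'$, and $|\Theta_*|\le C$. By (8) and Jensen's inequality given $(Z,Y)$, replacing the lower block of $B$ by zero cannot increase $\ell$. The lower block of $B_*$ is therefore zero.

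We next bound the singular values of $B_*$. Put $w=1/\rho(\Theta_*'\xi)\le1$. For a unit vector $x\in\mathbb R^K$, let $\alpha=a_*'x$ and $b=B_*x$. The equation $\nabla\ell(\Theta_*)=0$ gives
$$E[w(\alpha+b'X)]=0,\qquad E[wX(\alpha+b'X)]=\tfrac14E[XT']x.$$
The first equation says that $\alpha$ minimizes $E[w(\alpha+b'X)^2]$ for this $b$. The second, with the Cauchy–Schwarz inequality and $EXX'=I$, then yields
$$s/4\le\big(E[w(\alpha+b'X)^2]\big)^{1/2}\le\big(E[w(b'X)^2]\big)^{1/2}\le|b|. \tag{21}$$

Now $\nabla^2\rho(u)\ge\rho(u)^{-3}I$. For $|D|\le1$, Taylor's formula gives
$$\ell(\Theta_*+D)-\ell(\Theta_*)\ge\frac{E\big[|D'\xi|^2\,1\{|\Theta_*'\xi|+|D'\xi|\le M\}\big]}{2(1+M^2)^{3/2}}.$$
The excluded event has probability at most $C/M$. By uniform integrability, one fixed $M$ makes the numerator at least $|D|^2/2$. Hence there is $c_1>0$ with
$$\ell(\Theta_*+D)-\ell(\Theta_*)\ge c_1|D|^2,\qquad|D|\le1. \tag{22}$$

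We also have
$$E\sup_{|D|\le r}\big|(\ell_n-\ell)(\Theta_*+D)-(\ell_n-\ell)(\Theta_*)\big|\le Cr(p/n)^{1/2}. \tag{23}$$
For the term involving $\rho$, this is Lemma 4 with $v=\operatorname{vec}D$ and $h_i(t)=\rho(\Theta_*'\xi_i+t)-\rho(\Theta_*'\xi_i)$. The linear term does not involve $a$. Its contribution is bounded by $r$ times the Frobenius error of the sample cross-covariance of $X$ and $T$. That error has expectation at most $C(p/n)^{1/2}$, because $|T|\le1$.

Take $r=L(p/n)^{1/2}$, which is at most one for large $n$. By (22), (23) and Markov's inequality, with probability at least $1-C/L$ we have $\ell_n(\Theta_*+D)>\ell_n(\Theta_*)$ for all $|D|=r$. Convexity then implies that a minimizer exists and that every minimizer is within $r$ of $\Theta_*$. No constant depends on $T$. The assertion follows from (21) and (10). □

PROOF OF THEOREM 3. Our choice of $k$ satisfies $k\to\infty$, $k/m\to0$ and $p/k\to0$. Sample quantities in this proof refer to the first $m$ observations.

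Let $N=(a_{ij})$. By (8) and (1),
$$E|N\mathbf W|^2=E\sum_{i,j}a_{ij}^2|W_j|^2\le cmp/k. \tag{24}$$
Since $NJ\mathbf W=N\mathbf W-\mathbf 1\bar W'$, it follows that $|NJ\mathbf W|=o_P(m^{1/2})$. Uniformly in $v$,
$$|v'\hat\Gamma_{22}v|=m^{-1}|(J\mathbf Wv)'NJ\mathbf Wv|\le o_P(1)\,(v'\hat\Sigma_{22}v)^{1/2}|v|.$$
Lemma 6(i) therefore gives $\epsilon_n=o_P(1)$. By Lemmas 5–7, $|\hat B_2|=o_P(1)$ and $\hat B_1=O_n+o_P(1)$ for random orthogonal matrices $O_n$.

Let $\hat z(y)$ and $\hat w(y)$ be the averages of $Z_j$ and $W_j$ over the $k$ neighbors of $y$, so that
$$\hat\nu(y)=\hat B_1'(\hat z(y)-\bar Z)+\hat B_2'(\hat w(y)-\bar W).$$
Let $Y$ be a new response. Stone's (1977) theorem states that $k$-nearest neighbor regression of a square integrable variable on a Euclidean covariate is mean square consistent when $k\to\infty$ and $k/m\to0$. As the reduced model is fixed, $E|\hat z(Y)-\nu(Y)|^2\to0$. Applying (24) to $m+1$ observations and using exchangeability gives $E|\hat w(Y)|^2\le cp/k\to0$. Writing $E_1$ for expectation given the first $m$ observations, we obtain
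$$E_1|\hat\nu(Y)-O_n'\nu(Y)|^2=o_P(1).$$

The map $\tau$ is 1-Lipschitz and commutes with orthogonal transformations. Therefore
$$E_1[ZT(Y)']=E_1[\nu(Y)T(Y)']=E\Big[\frac{\nu(Y)\nu(Y)'}{\rho(\nu(Y))}\Big]O_n+o_P(1).$$
The last expectation is a fixed matrix, and it is positive definite by (SIRc). Thus, with probability tending to one, $T$ meets the hypothesis of Lemma 11 for a fixed $s>0$. The remaining observations are independent of $T$, so the lemma applies conditionally and proves the theorem. □
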